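# Minimax-Optimal Inverse Reinforcement Learning from Black-Box No-Regret Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) seeks an agent's reward function from its behavior. When the agent is still learning, existing recovery guarantees need either a model of how it learns or, in one-step problems, the ability to pay it. We show that neither is needed in a tabular episodic MDP if the observer can replace the agent's actions. The observer never sees a reward, and the only assumption on the agent is that its external regret is at most $R$. Let $\Delta$ be the gap between the best and worst returns. Given a bound on $R/\Delta$, our algorithm recovers the return of every policy to relative accuracy $\varepsilon$, up to the unavoidable shift and scale. For constant confidence and small $\varepsilon$, it uses $O(SAH\cdot R/(\Delta\varepsilon))$ episodes. We prove a matching lower bound, with no logarithmic gap. A chance of failure is essential to this rate: on some MDPs, an observer that never fails needs more episodes by a factor of nearly $\sqrt{SAH}$.

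## 1 Introduction

Reward functions are hard to specify by hand, and IRL offers a way to learn them from behavior. Most of its theory concerns experts who have already mastered their task. An expert shows which behavior is best, but says little about how the alternatives compare, so its reward is not identifiable [Ng and Russell, 2000]. When introducing the problem, Russell [1998] asked whether the reward can be determined during learning rather than after it.

There are two kinds of positive answers. The first assumes a model of the learning algorithm [Jacq et al., 2019; Ramponi et al., 2020; Guo et al., 2022]. The second, due to Zhang et al. [2025], applies to every no-regret agent but requires payments in the agent's own units of utility. It is also specific to normal-form games, and sequential problems with only on-path observations are left open there. Some intervention is necessary for arbitrary no-regret agents, because an expert has zero regret.

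In this paper, we determine the cost of recovering the reward of an arbitrary no-regret agent in a Markov decision process (MDP), when the only intervention is to replace its actions. Three difficulties arise. The observer does not know which outcomes the agent likes, so it has no currency. An agent that has accumulated negative regret may behave arbitrarily for a long time. Finally, the agent can spend its regret allowance on one question and earn it back on the next, so that every answer is distorted.

**Contributions:** Let $d=SAH$ and $\rho=R/\Delta$.

1. Given one pair of policies whose returns are known to differ substantially, we give an algorithm, the balanced staircase, whose episode count has leading term $O(d\rho/\varepsilon)$.
2. We show how to find such a pair without prior knowledge of the reward, keeping the same leading term. To our knowledge, this is the first reward recovery guarantee for arbitrary no-regret agents in MDPs, and the first without payments even in bandits. It extends to unknown transitions.
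3. We prove a matching $\Omega(d\rho/\varepsilon)$ lower bound.
4. We prove that observers that succeed with probability one need $\widetilde\Omega(d^{3/2}\rho/\varepsilon)$ episodes in the worst case.

**Related work:** The closest work is Zhang et al. [2025]. For one agent with $m$ actions and regret $C\sqrt K$, they learn the utilities to absolute error $\varepsilon$ in $O((m^3+C^2m^2)/\varepsilon^2)$ rounds. They identify negative regret as the main obstacle and control it by gradient descent on the payments, an idea that we also use. Treating each policy as an action would make their bound exponential. In the bandit case, our leading term has no $m^3/\varepsilon^2$ part, although without payments the scale of the utilities cannot be recovered.

Among passive approaches, Guo et al. [2022] analyze UCB and elimination learners. Petriconi et al. [2026] relax knowledge of the algorithm and estimate the learner's beliefs. Abdel Sadek et al. [2026] give guarantees and impossibility results for no-regret and asymptotically Boltzmann learners. Amin and Singh [2016] resolve unidentifiability by changing the environment of an optimal agent. An intermediary that replaces actions appears in assistive bandits [Chan et al., 2019] and in action poisoning [Liu and Lai, 2021], where lotteries over actions and the agent's regret bound are used to enforce a target policy.

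Measuring utility with lotteries goes back to von Neumann and Morgenstern [1944], and up-and-down threshold search to Dixon and Mood [1948].

**Potential negative societal impacts:** Whoever controls a learner's actuators can extract its preferences without consent. Keeping the reward channel private is therefore not enough to keep the reward private.

## 2 Problem Formulation

Consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state $s_1$, transitions $P$, and mean rewards $r_h(s,a)\in[0,1]$. Let $d=SAH$, and let $\Pi$ be the set of deterministic Markov policies. A policy $\pi$ has occupancy vector $q^\pi\in\mathbb R^d$ and return $J(\pi)=\langle r,q^\pi\rangle$. For $f:\Pi\to\mathbb R$, define the seminorm $\operatorname{sp}(f)=\max f-\min f$. We assume $\Delta:=\operatorname{sp}(J)>0$. The observer knows $P$, except in Corollary 1.

In episode $k$, the observer chooses a *substitution rule* $\phi_k$. This is a possibly randomized map from the states and actions of the episode so far, including the agent's current proposal, to the action that is executed. The agent chooses $\pi^k\in\Pi$, possibly at random, and proposes actions according to it. The observer sees states and actions, but no rewards.

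Let $V_k(\pi)$ be the expected return of proposing according to $\pi$ under $\phi_k$. Over an interaction of at most $K$ episodes, the agent's regret is

$$\operatorname{Regret}(K)=\max_{k\le K}\max_{\pi\in\Pi}\sum_{l\le k}\big[V_l(\pi)-V_l(\pi^l)\big].$$

**Assumption 1.** With probability at least $1-p$, $\operatorname{Regret}(K)\le R:=\rho\Delta$. The observer knows $\rho>0$.

Nothing else is assumed about the agent. It may know $r$, the current rule and the observer's algorithm, and it may try to mislead. It cannot foresee the observer's future random draws.

The observer outputs a function $\widehat J:\Pi\to\mathbb R$, whose error is

$$\operatorname{Err}=\operatorname{sp}\big(\widehat J-J/\Delta\big).$$

Shifting or positively rescaling all returns leaves Assumption 1 unchanged, so no more than this can be identified. If $\operatorname{Err}\le\varepsilon$, then maximizing $\widehat J$ over any subset of $\Pi$ is $\varepsilon\Delta$-optimal within that subset. Throughout, $\varepsilon,\delta\in(0,1)$, and $\|\cdot\|$ is the Euclidean norm.

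## 3 Recovery Strategy and Analysis

Our observer turns the first proposal of each episode into a yes-or-no answer. A *pair* $g=(\pi,\pi')$ has value $J(\pi)-J(\pi')$. An *offer* is a formal combination $\sum_i\kappa_ig_i$ of pairs with $\sum_i|\kappa_i|\le1$, and its value is defined by linearity.

To make an offer, the rule draws $g_i$ with probability $|\kappa_i|$ and reverses it if $\kappa_i<0$. With the remaining probability it takes a pair of identical policies. If the agent's first proposal is action 1, we say that it *accepts* and set $y_k=1$. The rule then executes the first policy of the pair for the whole episode. Otherwise $y_k=0$, and the rule executes the second policy.

If the offer has value $x_k$, then $V_k(\pi)$ equals $x_k\mathbb 1(\pi_1(s_1)=1)$ plus a constant. Define the agent's two *credits* by

$$W_k^\beta=\sum_{l\le k}(y_l-\beta)x_l,\qquad\beta\in\{0,1\}.$$

The event in Assumption 1 is then

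$$\mathcal G=\{W_k^\beta\ge-R\text{ for all }k,\beta\}.\tag{1}$$

For example, an agent that picks its first action by running Exp3.P [Auer et al., 2002] on the episode returns satisfies the assumption with $R=\widetilde O(H\sqrt{AK})$.

It suffices to learn the values of a few pairs, which we call *probes*. They form a volumetric spanner [Hazan and Karnin, 2016; Bhaskara et al., 2023].

**Lemma 1.** *From $P$ one can construct $N=2d$ pairs $g_1,\dots,g_N$ and a linear map $w\mapsto F_w$ from $\mathbb R^N$ to functions on $\Pi$ with the following properties. Each $F_w$ is the return function of some real reward vector, and $\operatorname{sp}(F_w)\le\|w\|$. If $\theta_i$ is the value of $g_i$, then $F_\theta-J$ is constant.*

The proof is in Appendix A.1. The analysis uses only the weaker properties

$$\operatorname{sp}(F_w)\le\|w\|\ \text{ for all }w,\qquad\operatorname{sp}(F_\theta-J)\le\varepsilon\Delta/8.\tag{2}$$

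We first treat an observer that has one piece of information about the reward, and then remove this requirement.

### 3.1 Recovery with a Known Anchor

An *anchor* is a pair $u$ with value $\theta_u\ge\Delta/2$. It serves as a currency. The offer $g_i-\lambda u$, suitably scaled down, sells probe $i$ at price $\lambda$. The vector of fair prices is $w=\theta/\theta_u\in[-2,2]^N$.

A natural strategy is a staircase, which raises the price after an acceptance and lowers it after a rejection. With $K/N$ episodes per probe, the agent can distort each price by about $N\rho/K$. By alternating the signs of these distortions, it can distort all prices at once. The Euclidean error is then of order $N^{3/2}\rho/K$.

Algorithm 1 removes a factor $\sqrt N$ by preventing this cancellation. In each block of episodes, a fresh coin decides whether the probe is bought or sold. The errors of the current estimate $c$ then move the credits like a random walk. By (1), this walk is bounded below, so its total squared step length is likely to be small.

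The agent could react to the coin by pushing the price in whichever direction repairs its credit. We therefore move the price in response to $y-b$, where the baseline $b$ adapts to cancel this reaction. We also pull the price toward $c$, which pays for the adaptation of $b$.

> **Algorithm 1: Balanced staircase**
>
> **Input:** probes, anchor $u$, credit bound $B$, accuracy $\varepsilon$, confidence $\delta$.
>
> Let $D_m=2^m\varepsilon/4$, and let $m_0$ be the least integer with $D_{m_0}\ge2\sqrt N$. Set $c=0\in\mathbb R^N$.
>
> **For** stage $m=m_0,\dots,1$:
>
> 1. Set $D=D_m$, $\gamma=\frac1{m(m+1)}$, $L=\lceil(192/(\gamma\delta))^2\rceil$, $n=\max\{NL,\lceil3\gamma B/D\rceil\}$, and $\alpha=\frac{\gamma B}{nD}$. Set $\lambda=c$ and $b=0$.
> 2. For sweep $\ell=1,\dots,L$, record $c^\ell=c$, and run the following block for each $i=1,\dots,N$.
>    - Draw a fair sign $\sigma$.
>    - For $n$ episodes, offer $\alpha\sigma(g_i-\lambda_iu)$, observe $y$, and set
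>      $$\lambda_i\leftarrow\operatorname{clip}_{[-2,2]}\Big(\lambda_i+\tfrac1n\big[D\sigma(y-b)-(\lambda_i-c_i)\big]\Big).$$
>    - Let $\bar\lambda$ be the mean of the $n$ prices offered. Set $b\leftarrow\operatorname{clip}_{[0,1]}\big(b+\frac{\sigma(\bar\lambda-c_i)}{2D}\big)$, and then $c_i\leftarrow\bar\lambda$.
> 3. Set $c\leftarrow\frac1L\sum_\ell c^\ell$.
>
> **Return** $\widehat J=F_c/\operatorname{sp}(F_c)$, or $0$ if $\operatorname{sp}(F_c)=0$.

The offers are valid because $\alpha\le1/3$. The next lemma shows that, apart from a martingale, the agent gains little credit however it behaves.

**Lemma 2.** *Suppose that $u$ is an anchor and that $\|w-c\|\le D$ at the start of a stage. For block $j$ of that stage, let $\sigma_j$ be its sign, and let $b_j$ and $e_j=w_i-c_i$ be the baseline and the error at its start. For each $\beta\in\{0,1\}$, the first $t$ blocks of the stage increase $W^\beta/\theta_u$ by at most*

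$$3\gamma B+\alpha n\sum_{j\le t}\sigma_j(b_j-\beta)e_j.$$

The proof is in Appendix A.2. It leads to the following guarantee.

**Theorem 1.** *Let $\mathcal E$ be the event that, when Algorithm 1 starts, $u$ is an anchor and $R+W^\beta\le B\theta_u$ for both $\beta$. Under Assumption 1 and (2),*

$$\mathbb P(\mathcal E\text{ and }\operatorname{Err}>\varepsilon)\le\delta/2+4p.$$

*The algorithm always uses*

$$O\Big(\frac{dB}{\delta^2\varepsilon}+\frac{d^2\log^9(d/\varepsilon)}{\delta^4}\Big)$$

*episodes. If an anchor is known from the outset, one can take $B=2\rho$.*

The proof is in Appendix A.3.

### 3.2 Recovery without an Anchor

An anchor must be found without giving the agent more than $O(R)$ credit, since any larger factor would multiply the leading term of Theorem 1. Even testing the sign of every probe could give it credit of order $NR$.

Algorithm 2 uses a random combination $z$ of probes as a provisional currency. Its value is unlikely to be tiny, but has unknown sign. A staircase gives away almost no credit until the price reaches the end of its range. There, the agent loses credit if the currency has positive value, and gains credit otherwise. We alternate the sign of $z$ and increase the allowance for such episodes geometrically, as in search on a line [Baeza-Yates et al., 1993].

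> **Algorithm 2: Anchor search**
>
> Set $C_0=2000$, $\nu=\frac\delta{4N}$, $\Gamma=\lceil16C_0\sqrt N/\nu\rceil$, $Q=\Gamma\max\{N,\lceil\sqrt{2\rho/\Gamma}\rceil\}$, and $\alpha=\rho\Gamma/Q^2$.
>
> 1. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $[-1,1]$. Let $z=\frac1N\sum_i\omega_ig_i$.
> 2. Run attempts $j=1,2,\dots$ until one is not aborted. In attempt $j$, for each $i=1,\dots,N$, set $\lambda=0$ and repeat $Q^2$ times:
>    - Offer $\alpha(\nu g_i-\lambda(-1)^jz)$, and let $\psi=2y-1$.
>    - If $\lambda=\psi$, call the episode *blocked*. Otherwise set $\lambda\leftarrow\lambda+\psi/Q$.
>    - Abort the attempt once it contains $8^jQ^2/\Gamma$ blocked episodes.
> 3. Let $\bar\lambda_i$ be the mean price offered for probe $i$ in the last attempt. Let $\pi^+$ maximize and $\pi^-$ minimize $F_{\bar\lambda}$.
> 4. Offer $(5C_0\rho/n')\cdot(\pi^+,\pi^-)$ for $n'=\lceil5C_0\rho\rceil$ episodes. Return $u=(\pi^+,\pi^-)$ if more than half are accepted, and $u=(\pi^-,\pi^+)$ otherwise.

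**Lemma 3.** *Under Assumption 1 and (2), with probability at least $1-\delta/2-p$, Algorithm 2 ends in the event $\mathcal E$ of Theorem 1 with $B=12C_0\rho$. It always uses $O\big((d^{5/2}\rho/\delta+d^6/\delta^2)\log(d/\delta)\big)$ episodes.*

The proof is in Appendix B.1. Combining Lemma 3 and Theorem 1 by a union bound gives our main theorem.

**Theorem 2.** *Under Assumption 1, Algorithm 2 followed by Algorithm 1 with $B=12C_0\rho$ achieves $\operatorname{Err}\le\varepsilon$ with probability at least $1-\delta-5p$. The number of episodes is*

$$K=O\left(\frac{SAH\,\rho}{\delta^2\varepsilon}+\Big(\frac{d^{5/2}\rho}\delta+\frac{d^6}{\delta^2}\Big)\log\frac d\delta+\frac{d^2\log^9(d/\varepsilon)}{\delta^4}\right).$$

For constant $\delta$, the first term dominates when $\varepsilon\le1/(d^{3/2}\log d)$ and $\rho/\varepsilon\ge d^5\log^9(d/\varepsilon)$. For regret $C\sqrt K$, substituting $\rho=C\sqrt K/\Delta$ gives

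$$K=O\big((SAH)^2C^2/(\Delta\varepsilon)^2\big)\tag{3}$$

for all sufficiently small $\varepsilon$.

The observer can also learn the transitions without changing the agent's regret, by ignoring all proposals while it explores.

**Corollary 1.** *Suppose that $P$ is unknown and that the observer knows some $\Delta_0\in(0,\Delta]$. Then Theorem 2 holds with additional failure probability $2\delta$ and $\widetilde O\big(H^3S^2A\,(1+d/(\varepsilon\Delta_0)^2)\big)$ additional episodes.*

The proof is in Appendix B.2. If $\Delta_0$ is of order $\Delta$ and $C^2\ge SH^2$, this cost is within logarithmic factors of (3). That range includes the minimax regret of tabular RL, for which $C^2$ is of order $H^3SA$ [Domingues et al., 2021].

### 3.3 Lower Bounds

The next two results apply to observers that know $P$ and use arbitrary substitution rules. Call an agent *admissible* if $\operatorname{Regret}(K)\le\rho\Delta$ surely.

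**Theorem 3.** *Let $S\ge3$, $A\ge2$, $H\ge2\log_2S$, and $\varepsilon<1/6$. There are transitions $P$ for which the following holds. If an observer uses at most $K$ episodes and has $\operatorname{Err}\le\varepsilon$ with probability at least $3/4$ for every reward and every admissible agent, then*

$$K\ge\frac{SAH\,\rho}{96\,\varepsilon}.$$

The proof is in Appendix C.1, which also extends the bound to agents that learn from bandit feedback alone. Thus the minimax number of episodes is $\Theta(SAH\rho/\varepsilon)$ for constant confidence and small $\varepsilon$, and (3) is tight as well.

Algorithm 1 can fail even when the agent is admissible. This is unavoidable at the optimal rate.

**Theorem 4.** *Let $H=A=2$, $S\ge8$, $\iota=2\sqrt{\log(64S)}$, and $\varepsilon<1/(16\iota)$. There are transitions $P$ for which the following holds. If an observer uses at most $K$ episodes and has $\operatorname{Err}\le\varepsilon$ with probability one for every reward and every admissible agent, then*

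$$K\ge\frac{S^{3/2}\rho}{256\,\iota\,\varepsilon}-S.$$

The proof is in Appendix C.2. The exponent $3/2$ parallels the lower bound for searching for a hyperplane in high dimension [Bansal et al., 2023].

## 4 Limitations

Assumption 1 must hold in the environment created by the observer, which changes over time and depends on the first proposal. A guarantee for stationary MDPs alone, such as the usual guarantee of a UCB method, does not imply it. The observer needs a bound on $R/\Delta$ and may override every action. The rate is shown to be optimal only for constant confidence and small $\varepsilon$, and the lower-order terms are large. Finally, the probes are defined by determinant maximization, and we do not claim that this step is computationally efficient.

## 5 Conclusions and Discussion

We have shown that replacing actions is enough to recover the reward of any no-regret agent, up to the transformations that preserve its preferences. The optimal cost is $\Theta(SAH\cdot R/(\Delta\varepsilon))$ episodes, and attaining it requires a chance of failure. It would be interesting to find the optimal dependence on that chance, and to determine what can be recovered using only Markov substitution rules.

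## A Proofs for recovery with a known anchor

### A.1 Proof of Lemma 1

We use the determinant exchange argument for volumetric spanners [Bhaskara et al., 2023]. Let $\mathcal Z=\{q^\pi-q^{\pi'}:\pi,\pi'\in\Pi\}$, and work in its linear span, of dimension $d'\le d$. Choose $z_1,\dots,z_N\in\mathcal Z$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_iz_iz_i^\top$. Let $g_i$ be a pair that generates $z_i$.

Fix $z\in\mathcal Z$ and put $\tau=z^\top\Sigma^{-1}z$. Replacing $z_i$ by $z$ multiplies the determinant by

$$(1-z_i^\top\Sigma^{-1}z_i)(1+\tau)+(z_i^\top\Sigma^{-1}z)^2,$$

which is at most one. Summing over $i$ gives $(N-d')(1+\tau)+\tau\le N$. Hence $\tau\le d'/(N-d'+1)\le1$.

Set $r_w=\Sigma^{-1}\sum_iw_iz_i$ and $F_w(\pi)=\langle r_w,q^\pi\rangle$. By Cauchy–Schwarz, $\langle r_w,z\rangle\le\|w\|\sqrt\tau\le\|w\|$, so $\operatorname{sp}(F_w)\le\|w\|$. Since $\theta_i=\langle r,z_i\rangle$, the vector $r_\theta$ is the orthogonal projection of $r$ onto the span of $\mathcal Z$. Thus $F_\theta-J$ is constant. ∎

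### A.2 Proof of Lemma 2

We use the projected gradient inequality [Zinkevich, 2003]. If $x'$ is the projection of $x+\eta f$ onto an interval containing $x^*$, then

$$f\,(x^*-x)\le\frac{(x^*-x)^2-(x^*-x')^2}{2\eta}+\frac\eta2f^2.\tag{4}$$

Fix a block with probe $i$, sign $\sigma$, baseline $b$ and error $e=w_i-c_i$. Let $\lambda^{(1)},\dots,\lambda^{(n)}$ be the prices offered, and let $\lambda^{(n+1)}$ be the price after the last update. Write

$$f_k=\sigma(y_k-b)\in[-1,1],\qquad\xi_k=\lambda^{(k)}-c_i,\qquad\bar\xi=\frac1n\sum_{k=1}^n\xi_k.$$

The offer in episode $k$ has value $\alpha\theta_u\sigma(e-\xi_k)$. The block therefore changes $W^\beta/(\alpha\theta_u)$ by

$$\sum_kf_k(e-\xi_k)+n(\beta-b)\sigma\bar\xi+n\sigma(b-\beta)e.\tag{5}$$

For the first term, apply (4) to the price update with $\eta=D/n$, $f=f_k-\xi_k/D$ and $x^*=w_i$. Here $\frac\eta2f^2\le\frac Dn+\frac{\xi_k^2}{nD}$. Put $T=(w_i-\lambda^{(1)})^2-(w_i-\lambda^{(n+1)})^2$. Summing over the block gives

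$$\begin{aligned}
\sum_kf_k(e-\xi_k)&\le\frac{nT}{2D}+D+\frac1D\Big[ne\bar\xi-\Big(1-\frac1n\Big)\sum_k\xi_k^2\Big]\\
&\le\frac n{2D}\big[T+e^2-(e-\bar\xi)^2\big]+D-\frac{n\bar\xi^2}{4D}.
\end{aligned}\tag{6}$$

The second line uses $n\ge4$ and $\sum_k\xi_k^2\ge n\bar\xi^2$. Note that $e-\bar\xi$ is the error of $c_i$ after its update.

For the second term, apply (4) to the baseline update $b\to b'$ with $\eta=1/(2D)$, $f=\sigma\bar\xi$ and $x^*=\beta$:

$$n(\beta-b)\sigma\bar\xi\le nD\big[(\beta-b)^2-(\beta-b')^2\big]+\frac{n\bar\xi^2}{4D}.\tag{7}$$

The last terms of (6) and (7) cancel. Define the potential

$$\Phi=\frac n{2D}\big(\|w-\lambda\|^2+\|w-c\|^2\big)+nD(\beta-b)^2.$$

Then (5) is at most $n\sigma(b-\beta)e+D$ plus the decrease of $\Phi$ over the block. The potential is nonnegative and is at most $2nD$ at the start of the stage. The stage has $NL\le n$ blocks. Summing over the first $t$ blocks and multiplying by $\alpha$ proves the lemma, because $3\alpha nD=3\gamma B$. ∎

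### A.3 Proof of Theorem 1

We need a variant of the weak-type inequality for the martingale square function [Burkholder, 1973].

**Lemma 4.** *Let $(\sigma_j)$ be a finite sequence of fair signs adapted to $(\mathcal F_j)$, with $\sigma_j$ independent of $\mathcal F_{j-1}$. Let $v_j$ be $\mathcal F_{j-1}$-measurable, and let $M_j=\sum_{l\le j}\sigma_lv_l$. For $\Lambda\ge B'>0$,*

$$\mathbb P\Big(\sum_jv_j^2>\Lambda^2\Big)\le2\,\mathbb P\big(\min_jM_j<-B'\big)+\frac{3B'}\Lambda.$$

*Proof.* Let $\tau$ be the first $j$ with $|v_j|>B'+M_{j-1}$, or $\infty$ if there is none. The event $\{\tau=j\}$ belongs to $\mathcal F_{j-1}$, and given this event, $M_j<-B'$ with probability at least $1/2$. Thus $\mathbb P(\tau<\infty)\le2\,\mathbb P(\min_jM_j<-B')$.

The process $X_j=B'+M_{\min(j,\tau-1)}$ is a nonnegative martingale with $X_j\le2X_{j-1}$. Stop it when it first exceeds $\Lambda$. By the maximal inequality, this happens with probability at most $B'/\Lambda$. The stopped process lies in $[0,2\Lambda]$ and has mean $B'$, so the expected sum of its squared increments is at most $2\Lambda B'$. By Markov's inequality, this sum exceeds $\Lambda^2$ with probability at most $2B'/\Lambda$. If neither stopping occurs, the sum equals $\sum_jv_j^2$. ∎

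**Accuracy.** Call a stage *regular* if $\mathcal E$ holds and the condition $\|w-c\|\le D$ held at the start of this stage and of every earlier stage. On $\mathcal E$, the first stage is regular because $\|w\|\le2\sqrt N$.

Number all blocks of the algorithm consecutively. Let $\mathcal F_{j-1}$ be the entire history before $\sigma_j$ is drawn. Set $v_j^\beta=\alpha n(b_j-\beta)e_j$ in regular stages, using the parameters of that stage, and $v_j^\beta=0$ otherwise. This variable is $\mathcal F_{j-1}$-measurable.

The regular stages form an initial segment, and the values of $\gamma$ sum to at most one. On $\mathcal G$, Lemma 2 therefore gives, after every block $t$ of a regular stage,

$$0\le\frac{R+W^\beta}{\theta_u}\le4B+\sum_{j\le t}\sigma_jv_j^\beta.$$

Hence on $\mathcal G$ these martingales never fall below $-4B$. Apply Lemma 4 to each of them with $B'=4B$ and $\Lambda=48B/\delta$. Outside an event of probability $4p+\delta/2$, we have $\sum_j(v_j^\beta)^2\le\Lambda^2$ for both $\beta$. Assume this and $\mathcal E$.

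Since $b^2+(1-b)^2\ge1/2$, the blocks of any regular stage satisfy

$$\sum_je_j^2\le\frac{4\Lambda^2}{(\alpha n)^2}=\frac{4\Lambda^2D^2}{\gamma^2B^2}.$$

Within a sweep, coordinate $c_i$ changes only at the end of its own block. The left side therefore equals $\sum_\ell\|w-c^\ell\|^2$. By convexity and the choice of $L$, the stage ends with

$$\|w-c\|^2\le\frac{4\Lambda^2D^2}{\gamma^2B^2L}\le\frac{D^2}4.$$

By induction all stages are regular, and finally $\|w-c\|\le\varepsilon/4$.

By (2) and $\theta_u\ge\Delta/2$,

$$\operatorname{sp}(F_c-J/\theta_u)\le\|c-w\|+\operatorname{sp}(F_\theta-J)/\theta_u\le\varepsilon/2.$$

Also $\operatorname{sp}(J/\theta_u)\ge1$, so $\operatorname{sp}(F_c)>0$. The triangle inequality gives

$$\operatorname{sp}\Big(\frac f{\operatorname{sp}(f)}-\frac{f'}{\operatorname{sp}(f')}\Big)\le\frac{2\operatorname{sp}(f-f')}{\operatorname{sp}(f')}.$$

Taking $f=F_c$ and $f'=J/\theta_u$ yields $\operatorname{Err}\le\varepsilon$.

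**Number of episodes.** Stage $m$ uses

$$nNL\le N^2L^2+NL\Big(1+\frac{3\gamma B}D\Big)=O\Big(\frac{N^2m^8}{\delta^4}+\frac{NBm^2}{\delta^22^m\varepsilon}\Big)$$

episodes. Summing over $m\le m_0=O(\log(d/\varepsilon))$ gives the stated bound. ∎

## B Proofs for recovery without an anchor

### B.1 Proof of Lemma 3

The parameters satisfy

$$\alpha\le1/2,\qquad N\alpha Q\le\rho,\qquad\alpha Q^2=\rho\Gamma,$$

and $Q^2/\Gamma$ is an integer. Prices stay on the grid of step $1/Q$ in $[-1,1]$, so all offers are valid.

An attempt with $8^j>N\Gamma$ cannot be aborted. There are thus $O(\log(N\Gamma))$ attempts, each of length at most $NQ^2=O(N^3\Gamma^2+N\Gamma\rho)$. Since $\Gamma=O(d^{3/2}/\delta)$, the episode bound follows.

**The provisional currency.** Let $\theta_z$ be the value of $z$, so $|\theta_z|\le\Delta$. By (2), $\theta\ne0$. Condition on all the $\omega_i$ except one for which $|\theta_i|$ is largest. Then $\theta_z$ is uniform on an interval of length $2\|\theta\|_\infty/N$. Hence, with probability at least $1-\delta/2$,

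$$\nu\|\theta\|_\infty\le|\theta_z|/2.\tag{8}$$

Assume (8) and $\mathcal G$ from now on. Put $\tau=\rho|\theta_z|\le R$ and

$$Z=W^0+W^1=\sum_k\psi_kx_k.$$

By (1), $Z\ge-2R$ at all times.

**The credits stay of order $R$.** An unblocked episode moves $\lambda$ to $\lambda'=\lambda+\psi/Q$, so

$$\psi=Q(\lambda'-\lambda),\qquad\psi\lambda=\frac Q2(\lambda'^2-\lambda^2)-\frac1{2Q}.$$

Over the unblocked episodes in any initial part of one probe's run, we get $|\sum\psi|\le Q$ and $|\sum\psi\lambda|\le Q/2$. By (8), these episodes contribute at most $\alpha Q|\theta_z|$ to $Z$ in absolute value. The unblocked episodes in any initial part of an attempt thus contribute at most $\tau$.

A blocked episode in attempt $j$ has $\psi\lambda=1$. It contributes $\alpha(\psi\nu\theta_i-(-1)^j\theta_z)$, which is within $\alpha|\theta_z|/2$ of $-\alpha(-1)^j\theta_z$. The attempt has at most $8^j\rho/\alpha$ blocked episodes, with equality if it is aborted. This has two consequences.

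- Any initial part of attempt $j$ increases $Z$ by at most $(1+\frac328^j)\tau\le\frac{13}88^j\tau$.
- If $(-1)^j\theta_z>0$ and the attempt is aborted, its net contribution to $Z$ is at most $(1-\frac128^j)\tau\le-\frac388^j\tau$.

In the second case, the attempt ends with

$$-2R\le Z\le\Big(\frac{13}{56}-\frac38\Big)8^j\tau=-\frac{8^j\tau}7,$$

so $8^j\tau\le14R$. If an attempt $j\ge3$ is started, then attempt $j-1$ or $j-2$ was of this kind, and so $8^j\tau\le896R$. This also holds for $j\le2$, because $\tau\le R$. Throughout Step 2, therefore,

$$Z\le\frac{13}8\cdot\frac87\cdot896R=1664R.$$

Since $W^\beta=Z-W^{1-\beta}\le Z+R$, we conclude that

$$0\le R+W^\beta\le C_0R\qquad(\beta=0,1).\tag{9}$$

**The pair has large absolute value.** The cumulative value of the offers is $W^0-W^1$, which by (9) stays in $[-C_0R,C_0R]$. Let $j$ be the last attempt, and put $\kappa=(-1)^j\theta_z/\nu$. Summing the values in the run for probe $i$ gives

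$$\alpha Q^2\nu\,|\theta_i-\kappa\bar\lambda_i|\le2C_0R.$$

Hence $\|\theta-\kappa\bar\lambda\|\le2C_0\Delta\sqrt N/(\Gamma\nu)\le\Delta/8$. By (2), $\operatorname{sp}(J-\kappa F_{\bar\lambda})\le\Delta/4$. It follows that $|\kappa|\operatorname{sp}(F_{\bar\lambda})\ge3\Delta/4$, and

$$|J(\pi^+)-J(\pi^-)|\ge|\kappa|\operatorname{sp}(F_{\bar\lambda})-\Delta/4\ge\Delta/2.$$

**The orientation is correct.** Suppose the pair has positive value and at least half of the offers in Step 4 are rejected. Then $W^1$ decreases by at least $5C_0R/4$, which contradicts (1) and (9). If the value is negative and more than half are accepted, the same argument applies to $W^0$. Thus $\theta_u\ge\Delta/2$.

Step 4 increases each credit by at most $5C_0R$. At its end, $R+W^\beta\le6C_0R\le12C_0\rho\,\theta_u$. ∎

### B.2 Proof of Corollary 1

We use Lemma 1 and Theorem 1 of Ménard et al. [2021], together with their stopping rule. For $\zeta\in(0,1]$, their algorithm RF-Express observes no rewards and has the following guarantee with probability at least $1-2\delta$. It stops within $\widetilde O(H^3SA(S+\log(1/\delta))/\zeta^2)$ episodes, and returns transitions under which the return of every policy, for every reward function with values in $[0,1]$, is within $\zeta$ of its true value.

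Run it with $\zeta=\min\{1,\varepsilon\Delta_0/(32\sqrt N)\}$, truncated at this episode bound, while ignoring the agent's proposals. In these episodes $V_k$ is constant on $\Pi$, so the credits remain zero.

Apply Lemma 1 to the estimated transitions. Let $\widetilde J$ and $\widetilde\theta$ be the returns and probe values of $r$ in that model, and let $\theta$ be the true probe values. Then

$$\operatorname{sp}(F_\theta-J)\le\|\theta-\widetilde\theta\|+\operatorname{sp}(\widetilde J-J)\le2\zeta\sqrt N+2\zeta\le\varepsilon\Delta/8.$$

Thus (2) holds, and Lemma 3 and Theorem 1 apply. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3

We use a waiting state and a tree, as in Domingues et al. [2021]. Let $\ell=\lfloor\log_2((S-1)/2)\rfloor$. At $s_1$, action 1 stays in place, and the other actions lead to the root of a binary tree of depth $\ell$. At internal nodes, action 1 goes left and the others go right. From a leaf, every action leads to an absorbing state. This uses at most $S$ states.

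Call $(h,s,a)$ an *exit* if $s$ is a leaf and $\ell+2\le h\le H$. An episode contains at most one exit, and each exit is reached surely by some policy. Since $2^\ell\ge S/6$ and $H-\ell-1\ge H/2$, the number $n$ of exits is at least $\max\{4,d/12\}$. Hence $n-1\ge d/16$.

Let $r^0$ give reward $1$ to one exit, $1/2$ to the other exits, and $0$ elsewhere. For each of those $n-1$ other exits $i$, let $r^i$ be obtained by lowering the reward of $i$ by $3\varepsilon$. Waiting forever has return zero, so all these rewards have $\Delta=1$. The difference of the return functions of $r^0$ and $r^i$ has span $3\varepsilon$. No output is therefore $\varepsilon$-accurate for both.

Under $r^0$, let the agent best-respond to the current rule, with fixed tie-breaking. This agent is admissible. Let $o_k(i)$ be the probability of exit $i$ under $\phi_k$ and this best response. Since $\sum_io_k(i)\le1$, some $i$ satisfies $\mathbb E\sum_ko_k(i)\le K/(n-1)$.

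Under $r^i$, let the agent make the same choice in episode $k$ as long as $3\varepsilon\sum_{l\le k}o_l(i)\le\rho$. From the first episode in which this would fail, let it best-respond for $r^i$. Because $r^i\le r^0$, an episode before the switch adds at most $3\varepsilon o_k(i)$ to its regret against any policy. Later episodes add nothing positive. This agent is therefore admissible too.

The two interactions can be coupled so that the observer's views agree unless the switch occurs. By Markov's inequality, the switch has probability at most $3\varepsilon K/((n-1)\rho)$. Success probability $3/4$ in both interactions requires this to be at least $1/2$. Hence $K\ge(n-1)\rho/(6\varepsilon)\ge d\rho/(96\varepsilon)$. ∎

**Agents with bandit feedback.** The bound does not depend on the agent knowing the reward or the rule. Make the rewards deterministic, and take any learner whose regret against the observer under $r^0$ is at most $\rho/2$ with probability at least $1-p/2$. Let it round each observed reward up to a multiple of $1/2$. It then behaves identically under $r^0$ and every $r^i$.

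Define $o_k$ and choose $i$ as above, using this learner's policies. Its regret under $r^i$ exceeds its regret under $r^0$ by at most $3\varepsilon\sum_ko_k(i)$. If $K\le pd\rho/(192\varepsilon)$, Markov's inequality shows that Assumption 1 holds for both rewards. The observer fails on one of them with probability at least $1/2$.

### C.2 Proof of Theorem 4

The first step gives no reward and leads to a uniformly random state. At the second step, action 2 gives no reward, and action 1 in state $s$ gives $(1+\mu_s)/2$. Here $\mu\in\mathbb R^S$ satisfies $\langle\mathbf1,\mu\rangle=0$ and $\|\mu\|_\infty<1$. All these rewards have $\Delta=1/2$. The normalized return functions for $\mu$ and for $0$ differ by $\|\mu\|_1/S$ in span.

**The agents.** Fix a rule $\phi_k$ and a first proposal $a\in\{1,2\}$. In each state, choose the second proposal that maximizes the probability that action 1 is executed. Let $f_k^a\in[0,1]^S$ collect these probabilities. For every $\mu$, this policy is optimal among those starting with $a$, and its return is $\langle\mathbf1+\mu,f_k^a\rangle/(2S)$.

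The agent for $\mu=0$ plays the policy of this form whose first proposal $a_k$ maximizes $\langle\mathbf1,f_k^a\rangle$. It is admissible. Put $z_k^a=f_k^a-f_k^{a_k}\in[-1,1]^S$, so that $\langle\mathbf1,z_k^a\rangle\le0$. Under reward $\mu$, the same choices have regret at most $\rho\Delta$ provided that

$$\Psi(\mu):=\max_{a,k}\sum_{l\le k}\langle\mu,z_l^a\rangle\le S\rho.$$

The agent for $\mu$ makes these choices until the next one would violate this inequality, and best-responds from then on. It is also admissible.

**Every run is consistent with a distant reward.** Suppose $K$ is smaller than the claimed bound, and fix any run with the agent for $0$. We find $\mu\perp\mathbf1$ such that

$$\|\mu\|_\infty<1,\qquad\|\mu\|_1>2\varepsilon S,\qquad\Psi(\mu)<S\rho.\tag{10}$$

Split the run into at most $S/8$ segments, each of length at most $16K/S+1$. Let $U$ be the orthogonal complement of $\mathbf1$ and of the sums of $z_k^a$ over each segment, for both $a$. Then $\dim U\ge S/2$.

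Let $G$ be a standard Gaussian vector in $U$. Its coordinate variances are at most one and sum to at least $S/2$. Thus $\mathbb E\|G\|_1\ge S/\sqrt{2\pi}$ and $\mathbb E\|G\|_1^2\le S^2$. By the Paley–Zygmund inequality,

$$\mathbb P(\|G\|_1>S/8)\ge\big(1/\sqrt{2\pi}-1/8\big)^2>1/16.$$

Let $Y$ be either a coordinate $|G_s|$, or the average of $|\langle G,z_k^a\rangle|/\sqrt S$ over one segment for one $a$. There are at most $2S$ such variables. Each is an average of absolute values of centered Gaussians with variance at most one. Jensen's inequality gives $\mathbb Ee^{Y^2/4}\le\sqrt2$, so $\mathbb P(Y>\iota)\le\sqrt2/(64S)$. The probability that any of them exceeds $\iota$ is less than $1/16$.

Some realization therefore has $\|G\|_1>S/8$ and every $Y\le\iota$. Set $\mu=16\varepsilon G$. The first two conditions in (10) hold. Complete segments contribute zero to the sums defining $\Psi$, so

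$$\Psi(\mu)\le16\varepsilon\iota\sqrt S\,(16K/S+1)<S\rho,$$

where the last step uses the bound on $K$.

**Conclusion.** The conditions in (10) are strict, so every run admits a rational $\mu\perp\mathbf1$ that satisfies them. There are countably many such vectors. Hence one fixed $\mu$ satisfies (10) with positive probability in the interaction with the agent for $0$. On that event, the coupled interaction with the agent for $\mu$ gives the observer the same view. Its output is almost surely $\varepsilon$-accurate for $0$, and so it is not $\varepsilon$-accurate for $\mu$. The observer thus fails with positive probability, a contradiction. ∎
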